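# Length of hybrid iterative sequences for contractions and convergence of Nadler selections in generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we estimate the length $\sum\|x_{n+1}-x_n\|$ of the sequence generated by the shrinking projection method for a $k$-contraction of a closed convex set. For each fixed $k\in(0,1)$ and initial error one, the worst length over all such sets and contractions in $\mathbb R^d$ lies between constant multiples of $d/\log d$ and $d$. Convergence in $\mathbb R^d$ is always geometric, but the error can remain at least a constant multiple of $1/n$ for $\exp(c_kd/\log d)$ iterations. In every infinite-dimensional Hilbert space the length can be infinite. We apply these results to the hybrid scheme of Kangtunyakarn for generalized equilibrium problems. Under its strong monotonicity condition, the Nadler selections in that scheme converge for all admissible data if and only if the space is finite-dimensional.

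**Keywords:** shrinking projection method, contraction, length of a sequence, Nadler selection, generalized equilibrium problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to C$ is a *$k$-contraction* if it is Lipschitz with constant $k<1$. We write $CB(H)$ for the nonempty closed bounded subsets of $H$ and $\mathcal H$ for the Hausdorff metric. The *length* of a sequence $\{x_n\}$ is $\sum_n\|x_{n+1}-x_n\|$.

Given $T:C\to CB(H)$, $\Phi:H\times C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the generalized equilibrium problem of Ceng et al. [1] asks for a pair $(u,w)$ with $u\in C$, $w\in T(u)$ and

$$\Phi(w,u,v)+\varphi(v)-\varphi(u)\ge0,\quad\forall v\in C.\tag{1.1}$$

To approximate $w$, they attach to the iterates $x_n$ elements supplied by Nadler's theorem [2]:

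$$w_n\in T(x_n),\qquad\|w_{n+1}-w_n\|\le\Big(1+\frac1n\Big)\mathcal H\big(T(x_n),T(x_{n+1})\big).\tag{1.2}$$

We call any such $\{w_n\}$ a *Nadler selection*.

In 2008, Takahashi et al. [3] introduced the shrinking projection method, a relative of the method of Haugazeau [4]. Starting from $x_1\in C=C_1$, one computes a point $y_n$ from $x_n$ and sets

$$C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.\tag{1.3}$$

In 2012, Kangtunyakarn [5] combined these two devices to treat two problems of type (1.1), with data $(T^i,\Phi_i,\varphi_i)$, $i=1,2$.

**Algorithm 1.1.** (See [5].) *Let $A,B:C\to H$ be inverse strongly monotone, and let $S_n$ be the $S$-mappings* [6] *of finitely many strict pseudocontractions. Generate $\{x_n\}$ by (1.3), where $\{w_n^i\}$ is a Nadler selection of $T^i$, $u_n^i\in C$, and*

$$\begin{cases}\Phi_i(w_n^i,u_n^i,v)+\varphi_i(v)-\varphi_i(u_n^i)+\dfrac1{r_n^i}\langle u_n^i-x_n,v-u_n^i\rangle\ge0,\quad\forall v\in C,\\[4pt] z_n=\delta_nP_C(I-\lambda A)u_n^1+(1-\delta_n)P_C(I-\eta B)u_n^2,\\[2pt] y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n.\end{cases}\tag{1.4}$$

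We call the data *admissible* if they satisfy the hypotheses of [5, Theorem 3.1], a common solution exists, and the constants in condition (iv) of that theorem are positive, as they are in [1]. Admissible data have the following properties.

(K1) Each $T^i$ is $\mathcal H$-Lipschitz with a constant $\mu$, each $\varphi_i$ is lower semicontinuous, and each $\Phi_i(\cdot,\cdot,v)$ is upper semicontinuous.

(K2) The mappings $P_C(I-\lambda A)$, $P_C(I-\eta B)$ and $S_n$ are nonexpansive. They have a common fixed point $p$ that is the first component of a solution of each of the two problems (1.1).

(K3) $\alpha_n,\delta_n\in[0,1]$ and $r_n^i\ge r_0>0$.

(K4) There is $\lambda_0>0$ such that
$$\Phi_i(w,u,u')+\Phi_i(w',u',u)\le-\lambda_0\|u-u'\|^2$$
whenever $u,u'$ solve the inequality in (1.4) for points $x,x'\in C$, elements $w\in T^i(x)$, $w'\in T^i(x')$, and parameters taken from $\{r_n^i\}$.

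To show that $\{w_n^i\}$ converges, the proof in [5] passes from $\|x_{n+1}-x_n\|\to0$ to an eventual bound $\|x_{n+1}-x_n\|<a^n$ with $a<1$; see (3.34) there. This implication fails for general sequences. However, the argument only needs $\{x_n\}$ to have finite length, and (K4) makes the passage from $x_n$ to $y_n$ contract distances to $p$. This leads to the following question.

**Question 1.2.** *Does the sequence (1.3) have finite length when $y_n=Sx_n$ for a contraction $S$? How long can it be?*

The classical estimate for methods of this kind is $\sum\|x_{n+1}-x_n\|^2<\infty$ (see [7, 8]), which bounds the length of the first $n$ steps by $O(\sqrt n)$. Length bounds are known for self-contracted curves [9, 10], for gradient descent [11], and for successive projections onto nested convex sets [12]. The last of these concerns projections of the current point, whereas (1.3) always projects $x_1$. There is also a well-known example in which Kelley's cutting-plane method needs exponentially many steps in the dimension [13, Section 3.3.2]. It exploits a choice among the solutions of each subproblem, and (1.3) offers no such choice.

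In this article, we answer Question 1.2 up to a logarithmic factor in the dimension. Let $L(d,k)$ be the supremum of the lengths over all $C\subset\mathbb R^d$, all $k$-contractions of $C$, and all starting points at distance one from the fixed point. We prove that, for $d\ge2$ and $0<k<1$,

$$c_1k^9\,\frac d{\log d}\le L(d,k)\le c_2\,\frac d{1-k}\log\frac9{1-k},\tag{1.5}$$

with absolute constants $c_1,c_2>0$. In infinite dimensions the length can be infinite for every $k\in(0,1)$. By comparison, the Picard iterates have length at most $(1+k)/(1-k)$ in every dimension.

Most of the work concerns the lower bound, which requires an orbit with nearly exponentially many prescribed steps. Its binary counting is in the spirit of Klee and Minty [14]. The dimension is kept small by a variant of Schulman's tree codes [15]. In Section 4 we return to Algorithm 1.1.

## 2 Preliminaries

We first list four known results.

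**Lemma 2.1.** (See [16].) *For $x\in H$ and $y\in C$, we have $y=P_Cx$ if and only if $\langle z-y,x-y\rangle\le0$ for all $z\in C$. In this case $\|z-y\|^2\le\|z-x\|^2-\|y-x\|^2$ for all $z\in C$.*

**Lemma 2.2.** (Kirszbraun's theorem, see [17].) *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 2.3.** (Lovász local lemma, see [18].) *Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that numbers $\pi_E\in(0,1)$ satisfy $\Pr(E)\le\pi_E\prod(1-\pi_{E'})$ for every event $E$, where the product is over the other events $E'$ sharing a variable with $E$. Then with positive probability none of the events occurs.*

**Lemma 2.4.** (Šidák's inequality, see [19].) *For a centered Gaussian vector $(Y_1,\dots,Y_n)$ and numbers $t_i\ge0$, we have $\Pr(|Y_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|Y_i|\le t_i)$.*

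We now construct the configuration of vectors used in the lower bound. In the rest of this section, $m\ge1$ is an integer and $N=2^m$. For $1\le j\le N$ and $0\le L<m$, put $j_L=\lceil j/2^L\rceil$. This is the number of the dyadic block of length $2^L$ containing $j$.

**Lemma 2.5.** *Let $Q=2^{26}$. There are maps $\chi_L:\mathbb Z\to\{1,\dots,Q\}$, $0\le L<m$, with the following property. Put*
$$X_L(i)=\{\chi_L(i_L-1),\chi_L(i_L),\chi_L(i_L+1)\}.$$
*If $1\le i,j\le N$ and $2^{\ell+r}\le|i-j|<2^{\ell+r+1}$ for integers $\ell\ge0$, $r\ge1$, then $\chi_L(j_L)\notin X_L(i)$ for at least $r/2$ of the levels $L=\ell,\dots,\ell+r-1$.*

*Proof.* Choose all labels independently and uniformly. For $i,j,L$ as in the statement, we have $|i_L-j_L|\ge2$. Hence $\chi_L(j_L)\in X_L(i)$ has probability at most $3/Q$, independently for different $L$.

Failure of the conclusion is an event depending only on $(\ell,r,i_\ell,j_\ell)$. We index the events by these quadruples and call $r$ the order. An event of order $r$ involves $4r$ labels and has probability at most $2^r(3/Q)^{r/2}\le2^{-11r}$.

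A given label is involved in at most $8r4^r$ events of order $r$. Indeed, there are at most $r$ choices for $\ell$. There are then at most $4\cdot2^{r-1}$ choices for the one of $i_\ell,j_\ell$ that gives rise to this label. There are at most $2^{r+2}$ choices for the other, because $0<|i_\ell-j_\ell|\le2^{r+1}$.

Take $\pi_E=2^{-7r}$ for events of order $r$. Since $\sum_{r\ge1}8r4^r2^{-7r}<1/2$, the product of $1-\pi_{E'}$ over the events involving one label is at least $1/2$. Thus the right-hand side in Lemma 2.3 is at least $2^{-7r}2^{-4r}$, and that lemma applies. $\square$

For $1\le i<N$, let $\ell(i)$ be the exponent of the largest power of $2$ dividing $i$. For $1\le j\le N$, define

$$t_{ij}=\frac{|i-j|}{2^{\ell(i)+9}},\qquad r_{ij}=\big\lfloor\log_2\max\{1,t_{ij}\}\big\rfloor.$$

**Lemma 2.6.** *Let $0<\xi\le1/(16\sqrt m)$. In dimension $2^{10}m+\lceil16/\xi^2\rceil$ there are unit vectors $c_1,\dots,c_{N-1}$ such that*
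$$|\langle c_i,c_j\rangle|\le\xi\sqrt{r_{ij}},\quad\forall i\ne j.\tag{2.1}$$

*Proof.* Choose the vectors in order of nonincreasing $\ell(j)$. If $c_i$ is chosen before $c_j$, then $r_{ij}\le r_{ji}$. So, when choosing $c_j$, it suffices to ensure (2.1) for the indices $i$ already treated.

For each $r\ge0$, at most $2^{10+r}m$ indices $i$ have $r_{ij}=r$. Indeed, those with $\ell(i)=\ell$ are at least $2^{\ell+1}$ apart and satisfy $|i-j|<2^{\ell+10+r}$.

Put $m_0=\lceil16/\xi^2\rceil\ge2^{12}m$. Let $Y$ be a standard Gaussian vector in an $m_0$-dimensional subspace orthogonal to all previously chosen $c_i$ with $r_{ij}=0$. Each $\langle Y,c_i\rangle$ has variance at most one. By Lemma 2.4, the probability that $|\langle Y,c_i\rangle|\le2\sqrt{r_{ij}}$ for all previously chosen $c_i$ is at least

$$\prod_{r\ge1}(1-e^{-2r})^{2^{10+r}m}\ge\exp\Big(-2^{11}m\sum_{r\ge1}(2e^{-2})^r\Big)\ge\exp(-2^{10}m).$$

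On the other hand, Markov's inequality gives

$$\Pr\big(\|Y\|^2\le m_0/4\big)\le e^{3m_0/8}\,\mathbb E\,e^{-3\|Y\|^2/2}=\big(e^{3/8}/2\big)^{m_0}<e^{-m_0/4}\le\exp(-2^{10}m).$$

Hence some value of $Y$ satisfies all the inner product bounds and has norm greater than $\sqrt{m_0}/2\ge2/\xi$. Take $c_j=Y/\|Y\|$. $\square$

In the next lemma, the vectors $h_j$ will give the iterates and the vectors $a_i$ the normals of the cuts. Property (b) keeps later iterates inside earlier cuts. Property (c) forces the iterates to be visited in order.

**Lemma 2.7.** *Let $0<\varepsilon\le1$. In a Euclidean space of dimension at most $2^{39}\varepsilon^{-4}m(1+\log m)$ there are vectors $a_1,\dots,a_{N-1}$, $h_1,\dots,h_N$ and unit vectors $c_1,\dots,c_{N-1}$ such that, with $c_N=0$:*

(a) *$\|a_i-c_i\|\le\varepsilon$ and $\|h_j-c_j\|\le\varepsilon$ for all $i,j$;*

(b) *$\langle a_i,h_j\rangle\le0$ whenever $i<j$;*

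(c) *for every $l\in\{1,\dots,N\}$ there are numbers $\omega_i\ge0$, $i<l$, with $\sum_{i<l}\omega_i\le2^{21}\varepsilon^{-2}N$ and*
$$j-l+\sum_{i<l}\omega_i\langle a_i,h_j\rangle\ge\frac{|j-l|}2,\quad\forall j\in\{1,\dots,N\}.\tag{2.2}$$

*Proof.* Put
$$\xi=\frac{\varepsilon^2}{16\sqrt{Qm(1+\log m)}},$$
and take $\chi_L$ and $c_i$ from Lemmas 2.5 and 2.6. Call a level $L\in\{0,\dots,m-1\}$ *high* if $2^{m-L}\le m$, and *low* otherwise. Define

$$(P_L,\theta_L,\xi_L)=\begin{cases}\big(2^{m-L},\ 2^{(L-m)/2},\ \tfrac14\varepsilon^2\,2^{(L-m)/2}\big),&L\text{ high},\\[2pt]\big(2^{11},\ m^{-1/2},\ \xi\big),&L\text{ low}.\end{cases}$$

Then $\xi\le\xi_L\le\varepsilon^2\theta_L/4$, $\sum_L\theta_L^2\le2$ and $\sum_LP_L\le(2^{11}+2)m$.

Adjoin orthonormal vectors $e_{L,x}$ ($1\le x\le Q$) and $e'_{L,x}$ ($x\in\mathbb Z/P_L\mathbb Z$), all orthogonal to the $c_i$. The total dimension obeys the stated bound. Writing $\ell=\ell(i)$, set

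$$h_j=c_j+\frac\varepsilon2\sum_{L=0}^{m-1}\Big(m^{-1/2}e_{L,\chi_L(j_L)}+\theta_Le'_{L,j_L}\Big),$$

$$a_i=c_i+\frac2\varepsilon\Big(\frac{\xi_\ell}{\theta_\ell}e'_{\ell,i_\ell}-4\xi\sqrt m\sum_{L=\ell+9}^{m-1}\frac1{\sqrt{L-\ell-8}}\sum_{x\notin X_L(i)}e_{L,x}\Big).$$

We have $\|h_j-c_j\|^2\le3\varepsilon^2/4$ and
$$\|a_i-c_i\|^2\le\frac4{\varepsilon^2}\Big(\frac{\varepsilon^4}{16}+16\xi^2mQ(1+\log m)\Big)=\frac{\varepsilon^2}2.$$
This proves (a).

The inner products are

$$\langle a_i,h_j\rangle=\langle c_i,c_j\rangle+\xi_\ell E_{ij}-4\xi Z_{ij},\tag{2.3}$$

where
$$E_{ij}=\mathbf 1[\,j_\ell\equiv i_\ell\bmod P_\ell\,],\qquad Z_{ij}=\sum_{L=\ell+9}^{m-1}\frac{\mathbf 1[\chi_L(j_L)\notin X_L(i)]}{\sqrt{L-\ell-8}}.$$

Lemma 2.5, with $\ell+9$ in place of $\ell$, gives $Z_{ij}\ge\sqrt{r_{ij}}/2$. A level $L$ contributes to $Z_{ij}$ only if $2^L<|i-j|$. Hence $Z_{ij}=0$ if $t_{ij}\le1$, and $Z_{ij}\le2\sqrt{r_{ij}+1}\le2\sqrt{t_{ij}}$ if $t_{ij}>1$. By (2.1) and (2.3), for all $i,j$,

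$$\langle a_i,h_j\rangle\ge\xi_\ell E_{ij}-9\xi\sqrt{t_{ij}}\;\mathbf 1[t_{ij}>1].\tag{2.4}$$

To prove (b), let $j>i$. Since $2^\ell$ divides $i$, we have $1\le i_\ell<j_\ell\le2^{m-\ell}$. If $E_{ij}=1$, then $\ell$ must be low and $j-i>(2^{11}-1)2^\ell$, so $r_{ij}\ge1$. Thus $\xi_\ell E_{ij}\le\xi\sqrt{r_{ij}}$ in all cases. By (2.3),
$$\langle a_i,h_j\rangle\le\xi\sqrt{r_{ij}}+\xi\sqrt{r_{ij}}-2\xi\sqrt{r_{ij}}=0.$$

To prove (c), let $J$ consist of the numbers $i=2^\ell\lfloor(l-1)/2^\ell\rfloor$, where $2^\ell$ runs through the terms of the binary expansion of $l-1$. Such an $i$ satisfies $\ell(i)=\ell$ and $0<l-i\le2^\ell$. The integer intervals $(i-2^{\ell(i)},i]$, $i\in J$, partition $\{1,\dots,l-1\}$. Put $\omega_i=2^{\ell(i)+2}/\xi_{\ell(i)}$ for $i\in J$, and $\omega_i=0$ otherwise. Summing over low and high levels separately, we get

$$\sum_i\omega_i\le\frac{8N}{m\xi}+\frac{16}{\varepsilon^2}\sum_{\ell<m}2^{(\ell+m)/2}\le\frac{(2^{20}+40)N}{\varepsilon^2}.$$

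Now multiply (2.4) by $\omega_i$ and sum over $i\in J$. If $j<l$, then $j\in(i-2^{\ell(i)},i]$ for some $i\in J$, and $E_{ij}=1$ for this $i$. So the positive terms contribute at least $2^{\ell(i)+2}\ge2(l-j)$.

For the negative terms, let $j$ be arbitrary and put $U=|j-l|/2^8$. If $i\in J$ and $t_{ij}>1$, then $|j-l|\ge|j-i|-2^{\ell(i)}\ge|j-i|/2$. Thus $t_{ij}\le U/2^{\ell(i)}$ and $2^{\ell(i)}<U$. Since $\xi\le\xi_\ell$, the negative terms have total size at most
$$36\sqrt U\sum_{2^\ell<U}2^{\ell/2}\le126\,U\le\frac{|j-l|}2.$$
These two estimates give (2.2). $\square$

## 3 Main results

We begin with the upper bounds. They do not require $y_n$ to be a fixed function of $x_n$.

**Theorem 3.1.** *Let $p\in C$ and $0\le k<1$. Let $\{x_n\}$ be generated by (1.3), where $\|y_n-p\|\le k\|x_n-p\|$ for all $n$. Put $R=\|x_1-p\|$.*

(i) *The sequence $\{x_n\}$ converges strongly to $p$, and*
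$$\sum_{j=1}^n\|x_{j+1}-x_j\|\le\frac{4R}{1-k}(1+\log_2n).$$

(ii) *Suppose that $1\le\dim H=d<\infty$, and put $P=\lfloor(9/(1-k))^d\rfloor$. Then $\|x_n-p\|$ and $\|x_{n+1}-x_n\|$ are at most $2R\cdot2^{-n/(2P)}$. Moreover, for an absolute constant $c_2$,*
$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|\le c_2\frac{Rd}{1-k}\log\frac9{1-k}.$$

*Proof.* Every $C_n$ is closed and convex and contains $p$, so the sequence is well defined. The case $R=0$ is trivial, and by scaling we may take $R=1$. Put $\Delta_n=1-\|x_n-x_1\|^2$ and $\gamma=(1-k)/4$. By Lemma 2.1 and the triangle inequality,

$$\|x_{n+1}-x_n\|^2\le\Delta_n-\Delta_{n+1},\qquad\|x_n-p\|^2\le\Delta_n\le2\|x_n-p\|.\tag{3.1}$$

If $j>n$, then $\|x_j-y_n\|\le\|x_j-x_n\|$, and therefore

$$\|x_j-x_n\|\ge\tfrac12\|x_n-y_n\|\ge2\gamma\|x_n-p\|.\tag{3.2}$$

It follows that $\Delta_{n+1}\le\Delta_n-\gamma^2\Delta_n^2$. As long as the terms are positive, this gives $1/\Delta_{n+1}\ge1/\Delta_n+\gamma^2$. Hence $\Delta_n\le1/(\gamma^2n)$ for all $n$, and $x_n\to p$. By the Cauchy–Schwarz inequality,

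$$\sum_{n\le j<2n}\|x_{j+1}-x_j\|\le\sqrt{n\Delta_n}\le\frac1\gamma.\tag{3.3}$$

Summation over dyadic blocks proves (i).

Now let $\dim H=d$ and $t>0$. By (3.2), the iterates with $t/2<\|x_n-p\|\le t$ are more than $\gamma t$ apart. Comparing volumes, their number is at most $(1+2/\gamma)^d$, and hence at most $P$. Since $\|x_n-p\|\le1$ for all $n$, at most $sP$ iterates have error greater than $2^{-s}$, for every integer $s\ge0$.

Take $s=\lfloor(n-1)/P\rfloor\ge n/P-1$. Some $j\le n$ has $\|x_j-p\|\le2^{-s}$, so
$$\Delta_n\le\Delta_j\le2^{2-n/P}.$$
With (3.1), this proves the geometric estimates.

Finally, apply (3.3) with $n=1,2,4,\dots$. At most $1+2\log_2P$ of these values are smaller than $P^2$, and each contributes at most $1/\gamma$. Each remaining value contributes at most $2\sqrt n\,2^{-\sqrt n/2}$. The sum of these contributions is bounded by an absolute constant. $\square$

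Our main theorem shows that the dependence on the dimension is almost the best possible, however small the positive contraction constant is.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $0<k<1$ and $d=\dim H\ge2$. Put*
$$K=\exp\Big(\frac{ck^4d}{\log d}\Big)\quad\text{if }d<\infty,\qquad K=\infty\quad\text{otherwise}.$$
*Then there are a compact convex subset $C$ of the closed unit ball, a $k$-contraction $S:C\to C$ with fixed point $0$, and a unit vector $x_1\in C$ such that the sequence (1.3) with $y_n=Sx_n$ satisfies*

$$\|x_{n+1}-x_n\|\ge\frac{\|x_n\|}3\ge\frac{ck^5}n,\quad\forall n\le K,\tag{3.4}$$

*and*

$$\liminf_{n\to\infty}\|x_{n+1}-x_n\|^{1/n}\ge1-\frac1K.\tag{3.5}$$

*Proof.* We first prescribe the iterates and the cuts, and then construct $C$ and $S$. After an initial segment, the orbit is divided into stages. Stage $s$ lies on one cutting hyperplane at distance about $\rho_s$ from $0$ and runs through a configuration from Lemma 2.7. As long as the dimension permits, the number of its points is proportional to $1/\rho_s$, so all these stages have comparable lengths.

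Put $\sigma=k/20$ and $\varepsilon=\varepsilon_0\sigma$, where $\varepsilon_0>0$ is a sufficiently small absolute constant. All constants implied by $O(\cdot)$ are absolute and independent of $\varepsilon_0$. Let $\tau\ge2$ be an integer or $\infty$. It will be chosen in Step 6.

*Step 1. The points and the half-spaces.* Take orthonormal vectors $e_0,f$ and $g_t$ ($t\in\mathbb N$, $t\le\tau$). Take subspaces $V_0,V_1$ orthogonal to these vectors and to each other. Define

$$v_t=e_0+\tfrac12g_t,\qquad o_t=\sigma\big(e_0+\tfrac14g_t\big),\qquad b_t=v_t-o_t=(1-\sigma)(e_0+\theta g_t),$$

where $\theta=(2-\sigma)/(4-4\sigma)$. The numbers

$$\nu=\|b_t\|,\qquad\beta=\langle v_t,b_t\rangle,\qquad q=\frac{\|v_t\|^2-\|o_t\|^2}{2(1-\sigma)}$$

do not depend on $t$. Since $0<\sigma<1/20$, we have

$$1\le\nu^2\le\beta\le\tfrac54,\qquad0<\theta<0.53,\qquad\tfrac35<q<\tfrac23.\tag{3.6}$$

Put $m_t=\lceil t\log_2(1/q)\rceil\le t$ and $N_t=2^{m_t}$, so that $q^{-t}\le N_t<2q^{-t}$. Apply Lemma 2.7 with $m=m_t$, and place the resulting vectors $a_{t,i},h_{t,j},c_{t,j}$ in $V_{t\bmod2}$.

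The *type* of stage $s$ is $t(s)=s$ for $s\le\tau$, and $t(s)=t(s-2)$ for $s>\tau$. Thus $t(s)\le s$, and $t(s)$ has the parity of $s$. For $t=t(s)$, define

$$\begin{aligned}v_{t,j}&=v_t+\nu h_{t,j}+\varepsilon^3\frac j{N_t}f,&&1\le j\le N_t,\\ G_{t,i}(z)&=\beta^{-1}\langle z,b_t+\nu a_{t,i}\rangle+\varepsilon\langle z,f\rangle,&&1\le i<N_t,\\ F_s(z)&=\big\langle z,\ e_0+\theta g_{t(s-1)}+\varepsilon\big(f-g_t+\tfrac12e_0\big)\big\rangle,\end{aligned}$$

where $g_{t(0)}$ means $0$. Direct computation gives

$$F_s(v_{t,j})=1+\varepsilon^4\frac j{N_t},\qquad G_{t,i}(v_{t,j})=F_s(v_{t,j})+\frac{\nu^2}\beta\langle a_{t,i},h_{t,j}\rangle.\tag{3.7}$$

Let $\zeta=(1+\sigma)/2$, and let $n_0$ be the least integer with $\zeta^{n_0}\le\varepsilon^5$. Put

$$\rho_s=\zeta^{n_0}q^{s-1},\qquad x_{s,j}=\frac{\rho_s}{F_s(v_{t,j})}\,v_{t,j},\quad t=t(s).$$

Then

$$\rho_1>\varepsilon^5/2,\qquad\rho_sN_{t(s)}\le4\varepsilon^5,\qquad\rho_s\le\|x_{s,j}\|\le2\rho_s.\tag{3.8}$$

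The sequence $\{x_n\}$ begins with the *initial points* $x_n=\zeta^{n-1}e_0$, $1\le n\le n_0$. It continues with the points $x_{s,j}$ in lexicographic order. We attach a half-space $H_n$ to each $x_n$ as follows, where $t=t(s)$.

| Point | Half-space |
|---|---|
| $x_n$, $n<n_0$ | $\langle z,e_0\rangle\le\zeta^n$ |
| $x_{n_0}$ | $F_1(z)\le\rho_1$ |
| $x_{s,i}$, $i<N_t$ | $G_{t,i}(z)\le\rho_s$ |
| $x_{s,N_t}$ | $F_{s+1}(z)\le\rho_{s+1}$ |

Let $y_n$ be the reflection of $x_n$ in the boundary hyperplane of $H_n$.

*Step 2. The reflected points.* Rescale by $\zeta^{n-1}$ for an initial point and by $\rho_s$ for a point of stage $s$. By Lemma 2.7(a), the point and the normal vector are then within $O(\varepsilon)$ of one of the following configurations.

| Point | Half-space | Reflection |
|---|---|---|
| $e_0$ | $\langle z,e_0\rangle\le\zeta$ | $\sigma e_0$ |
| $v_t+\nu c_{t,i}$ | $\langle z,b_t+\nu c_{t,i}\rangle\le\beta$ | $o_t$ |
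| $v_t$ | $\langle z,b_t\rangle\le(1-\sigma)q$ | $o_t$ |

The distances from these points to their half-spaces are $(1-\sigma)/2$, $\nu/\sqrt2$ and $\nu/2$, and the normals have norms between $1$ and $2$. Hence $x_n\notin H_n$, so that

$$H_n=\{z\in H:\|y_n-z\|\le\|x_n-z\|\}.\tag{3.9}$$

Moreover,

$$y_n=\zeta^{n-1}\big(\sigma e_0+O(\varepsilon)\big)\qquad\text{or}\qquad y_n=\rho_s\big(o_{t(s)}+O(\varepsilon)\big),\tag{3.10}$$

according as $x_n$ is an initial point or belongs to stage $s$. In particular,

$$\|y_n\|\le2\sigma\|x_n\|.\tag{3.11}$$

We also have

$$\langle x_n,g_t\rangle\ge0\quad\text{and}\quad\langle y_n,g_t\rangle\ge0,\qquad\forall n,t.\tag{3.12}$$

The first inequality is clear. If $x_n$ belongs to a stage of type $t$, the second follows from (3.10). Otherwise $\langle x_n,g_t\rangle=0$, and the outer normal of $H_n$ has a nonpositive $g_t$-coordinate. The inequality follows because $x_n-y_n$ is a positive multiple of that normal.

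*Step 3. Every $H_n$ contains all later points.* For $n<n_0$ this follows by comparing $e_0$-coordinates.

On stage $s$ we have $F_s=\rho_s$. For a point $z$ of a later stage, (3.6) gives
$$F_s(z)\le q\rho_s\big(1+\theta/2+O(\varepsilon)\big)<\rho_s.$$

Next consider the cut $G_{t,i}\le\rho_s$, where $t=t(s)$. It holds at $x_{s,j}$ for $j>i$ by (3.7) and Lemma 2.7(b). Stage $s+1$ uses the other one of the subspaces $V_0,V_1$, so its points satisfy
$$G_{t,i}(z)\le q\rho_s\big(1+O(\varepsilon)\big)<\rho_s.$$
The points of all further stages satisfy
$$G_{t,i}(z)\le q^2\rho_s\big(1+\nu^2/\beta+O(\varepsilon)\big)\le\tfrac49\rho_s\big(2+O(\varepsilon)\big)<\rho_s.$$

*Step 4. The points are the required projections.* Let $C$ be the closed convex hull of all the $x_n$ and $y_n$. Both sequences lie in the closed unit ball and tend to $0$. So $C$ is a compact subset of that ball and contains $0$. Put $C_n=C\cap H_1\cap\dots\cap H_{n-1}$. By Step 3, $x_n\in C_n$. We claim that

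$$x_n=P_{C_n}e_0,\quad\forall n\ge1.\tag{3.13}$$

This is trivial for $n=1$. For $2\le n\le n_0$, it holds because $x_n=P_{H_{n-1}}e_0$.

Now let $x_n=x_{s,l}$. Write $t=t(s)$, $N=N_t$ and $v=v_{t,l}$, and take the numbers $\omega_i$ from Lemma 2.7(c). Define

$$\bar F=F_s+\sum_{i<l}\frac{\beta\varepsilon^4\omega_i}{\nu^2N}\,(G_{t,i}-F_s).$$

The coefficients in the sum are nonnegative and add up to $O(\varepsilon^2)$. So $\bar F$ is a convex combination of $F_s$ and the $G_{t,i}$ with $i<l$. All the corresponding cuts are attached to points preceding $x_n$. Therefore

$$\bar F(z)\le\rho_s,\quad\forall z\in C_n.\tag{3.14}$$

Put
$$\Lambda=\frac{\langle v,e_0-x_n\rangle}{F_s(v)}=1+O(\varepsilon^4),\qquad\Psi(z)=\Lambda\bar F(z)-\langle z,e_0-x_n\rangle.$$
We show that the continuous linear functional $\Psi$ is nonnegative on $C$. It suffices to check the generating points.

A point of any stage of type $t$ is a positive multiple of some $v_{t,j}$. By (3.7) and (2.2),
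$$\bar F(v_{t,j})-F_s(v)=\frac{\varepsilon^4}N\Big(j-l+\sum_{i<l}\omega_i\langle a_{t,i},h_{t,j}\rangle\Big)\ge\frac{\varepsilon^4|j-l|}{2N}.$$
Since $v_{t,j}-v$ is orthogonal to $e_0$,
$$\Psi(v_{t,j})=\Lambda\big(\bar F(v_{t,j})-F_s(v)\big)+\langle v_{t,j}-v,x_n\rangle.$$
The last term vanishes for $j=l$. For $j\ne l$ it is $O(\rho_s)=O(\varepsilon^5/N)$ by (3.8). Hence $\Psi(v_{t,j})\ge0$.

Every other generating point $z$ is an initial point, a point of a stage of another type, or a reflected point. In each case
$$\big\langle z,f-g_t+\tfrac12e_0\big\rangle\ge\tfrac15\|z\|.$$
For the first two kinds, this follows from the definitions. For reflected points it follows from (3.10), because $\sigma e_0$ and all the vectors $o_{t'}$ have norm at most $1.04\sigma$ and inner product at least $\sigma/4$ with $f-g_t+\frac12e_0$. Using (3.12), we obtain

$$\begin{aligned}\Psi(z)&=F_s(z)-\langle z,e_0\rangle+O(\varepsilon^2)\|z\|\\&=\theta\langle z,g_{t(s-1)}\rangle+\varepsilon\big\langle z,f-g_t+\tfrac12e_0\big\rangle+O(\varepsilon^2)\|z\|\ \ge\ 0.\end{aligned}$$

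Thus $\Psi\ge0$ on $C$. Together with (3.14), this gives
$$\langle z,e_0-x_n\rangle\le\Lambda\bar F(z)\le\Lambda\rho_s=\langle x_n,e_0-x_n\rangle,\quad\forall z\in C_n.$$
Lemma 2.1 now yields (3.13).

*Step 5. The contraction.* Let $j>n$. By Step 3, (3.9) and (3.11),

$$\|x_j-x_n\|\ge\tfrac12\|x_n-y_n\|\ge\tfrac13\|x_n\|.\tag{3.15}$$

Hence $\|x_n\|+\|x_j\|\le7\|x_j-x_n\|$, and
$$\|y_j-y_n\|\le14\sigma\|x_j-x_n\|\le k\|x_j-x_n\|.$$
So the assignment $x_n\mapsto y_n$, $0\mapsto0$ is $k$-Lipschitz. Extend it by Lemma 2.2, compose the extension with $P_C$, and restrict to $C$. This gives a $k$-contraction $S:C\to C$ with $S0=0$ and $Sx_n=y_n$. By (3.9) and (3.13), $\{x_n\}$ is the sequence (1.3) for this mapping.

*Step 6. The estimates.* Suppose that $x_n$ belongs to a stage $s\le\tau$. Then $n\ge q^{-(s-1)}$, since for $s\ge2$ the preceding stage has $N_{s-1}$ points. By (3.8),

$$\|x_n\|\ge\rho_1q^{s-1}\ge\frac{\varepsilon^5}{2n}.\tag{3.16}$$

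The final bound also holds for the initial points.

If $H$ is infinite-dimensional, take $\tau=\infty$ and let $V_0,V_1$ be infinite-dimensional. Then (3.15) and (3.16) give (3.4) for every $n$, provided $c$ is small enough, and (3.5) follows.

If $d<\infty$, put
$$\tau=\Big\lfloor\frac{2^{-41}\varepsilon^4d}{1+\log d}\Big\rfloor.$$
Suppose first that $\tau\ge2$. The construction needs at most $2+\tau+2^{40}\varepsilon^{-4}\tau(1+\log\tau)\le d$ dimensions, so it fits in $H$. For a sufficiently small absolute $c$,
$$N_{\tau-1}\ge(3/2)^{\tau/2}\ge K.$$
Hence (3.15) and (3.16) give (3.4). Every stage $s\ge\tau-1$ has at least $N_{\tau-1}$ points, so for $n>n_0$ the point $x_n$ lies in a stage $s\le\tau+n/N_{\tau-1}$. By (3.8) and (3.15),
$$\liminf_{n\to\infty}\|x_{n+1}-x_n\|^{1/n}\ge q^{1/N_{\tau-1}}\ge1-\frac1{N_{\tau-1}}\ge1-\frac1K.$$

If $\tau<2$, then $k^4d/\log d$ is bounded by an absolute constant, so $K<2$ when $c$ is small. In this case take $C=[0,e_0]$ and $S=0$. Then $x_n=2^{1-n}e_0$, and both assertions hold. $\square$

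Let $a(d,k)$ be the supremum of $\limsup_n\|x_{n+1}-x_n\|^{1/n}$ over the data in the definition of $L(d,k)$.

**Corollary 3.3.** *For every integer $d\ge2$ and every $k\in(0,1)$, the estimates (1.5) hold, and*
$$\frac14\Big(\frac{1-k}9\Big)^d\le1-a(d,k)\le\exp\Big(-\frac{ck^4d}{\log d}\Big).$$
*In infinite dimensions, the order $\log n$ in Theorem 3.1(i) is attained for every $k\in(0,1)$.*

*Proof.* Summing (3.4) over $n\le K$ gives $L(d,k)\ge ck^5\log K=c^2k^9d/\log d$. The upper bound for $L(d,k)$ is Theorem 3.1(ii). That theorem also gives $a(d,k)\le2^{-1/(2P)}\le1-1/(4P)$, and the other bound on $a(d,k)$ is (3.5). The last assertion follows by summing (3.4) with $K=\infty$. $\square$

**Remark 3.4.** We do not know whether the factor $\log d$ in (1.5) can be removed. It comes from the harmonic sum in the estimate of $\|a_i-c_i\|$. The powers of $k$ have not been optimized. The set $C$ is part of the construction, and no lower bound is claimed for a prescribed set such as a ball.

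## 4 Application

We now determine when the selections in Algorithm 1.1 must converge.

**Theorem 4.1.** *Let the sequences be generated by Algorithm 1.1 under (K1)–(K4), and put $k=1/(1+\lambda_0r_0)$. Then $x_n\to p$ strongly. If $\dim H=d<\infty$, then the convergence is geometric and, for $i=1,2$,*

$$\sum_{n=1}^\infty\|w_{n+1}^i-w_n^i\|\le2c_2\,\mu\,\|x_1-p\|\,\frac d{1-k}\log\frac9{1-k}.\tag{4.1}$$

*In this case $w_n^i\to w^i$, where $(p,w^i)$ solves problem (1.1) for $(T^i,\Phi_i,\varphi_i)$.*

*Proof.* Fix $i$ and omit it from the notation. Choose $w^*\in T(p)$ such that $(p,w^*)$ solves (1.1). Then $p$ solves the inequality in (1.4) for the point $p$ and the element $w^*$, whatever the parameter is. Take $v=u_n$ in (1.1) and $v=p$ in (1.4), and add. By (K4),

$$\begin{aligned}0&\le\Phi(w_n,u_n,p)+\Phi(w^*,p,u_n)+\frac1{r_n}\langle u_n-x_n,p-u_n\rangle\\&\le-\Big(\lambda_0+\frac1{r_n}\Big)\|u_n-p\|^2+\frac1{r_n}\|x_n-p\|\,\|u_n-p\|.\end{aligned}$$

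Thus $\|u_n^i-p\|\le k\|x_n-p\|$ for $i=1,2$. By (K2) and (K3), $\|y_n-p\|\le k\|x_n-p\|$, so Theorem 3.1 applies. Since (1.2) gives $\|w_{n+1}^i-w_n^i\|\le2\mu\|x_{n+1}-x_n\|$, we obtain (4.1) in finite dimensions.

Consequently $w_n^i$ has a limit $w^i$. It belongs to the closed set $T^i(p)$, because $\operatorname{dist}(w_n^i,T^i(p))\le\mu\|x_n-p\|\to0$. Also $u_n^i\to p$. Taking the upper limit in the inequality in (1.4) and using (K1) and (K3), we see that $(p,w^i)$ satisfies (1.1). $\square$

**Theorem 4.2.** *Let $H$ be infinite-dimensional. There are admissible data for Algorithm 1.1, with $C$ compact and $T^1=T^2$ convex-valued, and a run of the algorithm in which $\{w_n^1\}=\{w_n^2\}$ does not converge weakly and has no strongly convergent subsequence.*

*Proof.* Write $H=H_0\oplus H_0$. Apply Theorem 3.2 in $H_0$ with $k=1/2$ to obtain $C$, $S$ and $\{x_n\}$. This sequence has infinite length. Identify $C$ with $C\times\{0\}$. For both values of $i$, put

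$$\Phi_i(w,u,v)=\langle w,v-u\rangle,\qquad\varphi_i=0,\qquad T^i(x)=\{x\}\times\{z\in H_0:\|z-x\|\le2\}.$$

The function $\Phi_i$ is continuous, skew in $(u,v)$, and affine in each of $u$ and $v$. So it meets the conditions on equilibrium-like functions in [5]. The sets $T^i(x)$ are translates of one bounded closed convex set by the vectors $(x,x)$. Hence

$$\mathcal H\big(T^i(x),T^i(x')\big)=\sqrt2\,\|x-x'\|.\tag{4.2}$$

Take $A=B=0$, $\lambda=\eta=r_n^i=\delta_n=1/2$ and $\alpha_n=0$. The family of strict pseudocontractions consists of the single nonexpansive mapping $T_1z=S(P_C(2z))$. Its constant is $\kappa=0$, so the value $\alpha_n=0$ and the coefficient triple $(1,0,0)$ are allowed in [5, Theorem 3.1]. With this triple, $S_n=T_1$.

Since $0\in C$, we have $x/2\in C$ for every $x\in C$. For any $w\in T^i(x)$, the inequality in (1.4) therefore has the unique solution
$$u=P_C(x-w/2)=x/2.$$
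For two such solutions,
$$\Phi_i(w,u,u')+\Phi_i(w',u',u)=-\langle x-x',u-u'\rangle=-2\|u-u'\|^2.$$
So the monotonicity condition holds with constant $2$. The point $0$ is a common solution, and the control conditions hold because all parameters are constant. Thus the data are admissible.

Whatever selections are made, $z_n=x_n/2$ and $y_n=Sx_n$. The algorithm therefore produces the given sequence $\{x_n\}$.

Let $f_0,f_1,\dots$ be orthonormal in $H_0$. Let $\Gamma:[0,\infty)\to H_0$ be the polygonal path, parametrized by arc length, through the points $\frac12(f_j+(-1)^jf_0)$, $j=1,2,\dots$. Put

$$s_n=\sum_{j<n}\|x_{j+1}-x_j\|,\qquad w_n^1=w_n^2=(x_n,\Gamma(s_n)).$$

Both $x_n$ and $\Gamma(s_n)$ lie in the closed unit ball, so $w_n^i\in T^i(x_n)$. Also $\|w_{n+1}^i-w_n^i\|\le\sqrt2\,\|x_{n+1}-x_n\|$. By (4.2), this is a Nadler selection.

We have $s_n\to\infty$ and $s_{n+1}-s_n\to0$. Hence $\langle\Gamma(s_n),f_0\rangle$ clusters at both $1/2$ and $-1/2$, which excludes weak convergence. The component of $\Gamma(s_n)$ orthogonal to $f_0$ tends weakly to $0$ and has norm at least $1/(2\sqrt2)$. Therefore no subsequence converges strongly. $\square$

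Theorems 4.1 and 4.2 give the following characterization.

**Corollary 4.3.** *For a real Hilbert space $H$, the following statements are equivalent, where (ii)–(iv) refer to all runs of Algorithm 1.1 with admissible data in $H$:*

(i) *$H$ is finite-dimensional;*

(ii) *for every run there is $a\in(0,1)$ such that $\|x_{n+1}-x_n\|<a^n$ for all large $n$;*

(iii) *in every run, $\{x_n\}$ has finite length;*

(iv) *in every run, $\{w_n^1\}$ and $\{w_n^2\}$ converge strongly.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv) by (1.2) and (K1). Theorem 4.2 shows that (iv) implies (i). $\square$

**Remark 4.4.** For admissible data, the strong convergence of $\{x_n\}$ asserted in [5, Theorem 3.1] holds in every Hilbert space, by Theorem 4.1. Finite dimension is needed for the geometric estimate and the convergence of the selections used in its proof.

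The factor $d$ in (4.1) is optimal up to $\log d$. To see this, use the data in the proof of Theorem 4.2, but with $T^i(x)=\{x\}$ and with $C,S$ given by Theorem 3.2 in $\mathbb R^d$. Then $\mu=1$ and $k=1/2$, and $w_n^i=x_n$ has length at least an absolute multiple of $d/\log d$.
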